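\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\m}{\mathcal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Lookup Cost of High-Rate Quantized Matrix Multiplication with Sum-of-Tables Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The product of two quantized matrices can be decoded without de-quantization, by adding up entries of lookup tables (LUTs). The hierarchical nested-lattice scheme of Kaplan and Ordentlich does so with small tables at any rate $R$, but its number of lookups grows as $R^2$. We prove that this growth is unavoidable for such decoders. Let the matrices be iid Gaussian, let the encoders and the tables be arbitrary, and let each table be addressed by $k$ bits in fixed positions of each description. If the distortion is within a factor $1+o(1)$ of the optimum as $R\to\infty$, then at least $(1-o(1))\sum_{t\geq0}(R/k-t)^+$ lookups are needed per scalar multiplication. We construct a scheme that attains this bound when $R/k$ tends to an integer $\mu$, among other cases, so the exact answer there is $\mu(\mu+1)/2$. We also bound what extra storage can buy. When the addresses are aligned $k$-bit words, reaching distortion $2^{-2P}$, $P\gg k$, with $\tau$ lookups per multiplication requires $1/R+1/(k\tau)\leq(1+o(1))/P$. If only the first matrix is limited to rate $R$, this is attained at $R/P\to1+1/t$ for every positive integer $t$.
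\end{abstract}

\section{Introduction}

Quantizing two matrices before multiplying them saves memory traffic, and the best possible saving is known. If $A\in\RR^{n\times a}$ and $B\in\RR^{n\times b}$ are iid Gaussian and each is described by $R$ bits per entry, the smallest normalized squared error in $A^\top B$ for large $n$ is a function $\Gamma(R)$, equal to $2\cdot2^{-2R}-2^{-4R}$ for $R\geq1$~\cite{OP}. Nested-lattice quantizers attain it, and their low-dimensional versions work well in language models~\cite{NestQuant}; see also~\cite{OP2}. Much less is known about the work that the decoder must then do.

An attractive decoder never reconstructs the matrices. It takes $k$ stored bits from each description, uses them as the address of a precomputed table, and adds the entry to an accumulator. The cache size limits $k$. Kaplan and Ordentlich~\cite{KO} showed that it need not limit the rate. They split a $d$-dimensional nested-lattice code into $M$ layers of $k=dR/M$ bits, and decode a block with $M^2$ lookups. This amounts to $d(R/k)^2$ lookups for each of the $nab$ scalar multiplications, and $d$ has to grow for the distortion to approach $\Gamma(R)$. Merely reading the descriptions takes $R/k$ lookups. This leaves open whether a better code could remove the square, the factor $d$, or both.

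We show that at high rate the factor $d$ can be removed and the square cannot. Let
\begin{align}
\Lambda(\mu)=\sum_{t=0}^{\infty}(\mu-t)^+,
\end{align}
which equals $\mu$ on $[0,1]$ and $\mu(\mu+1)/2$ at the positive integers. Every decoder that sums table entries with fixed address positions, and has distortion $(1+o(1))\Gamma(R)$ as $R\to\infty$, needs $(1-o(1))\Lambda(R/k)$ lookups per multiplication (Theorem~\ref{thm:main}). The encoders may be arbitrary functions of the whole matrices, and every lookup may have its own table. For integer $R/k$, this is the number of digit products in long multiplication with the low-order half discarded. Conversely, for such ratios we reach distortion $(1+o(1))\Gamma(R)$ with exactly this number of lookups. The full gain of vector quantization thus costs no more lookups than scalar quantization.

Fast multiplication algorithms escape the quadratic bound by storing redundant data. Theorem~\ref{thm:tradeoff} quantifies this for addresses that are aligned $k$-bit words. At distortion $2^{-2P}$ with $P\gg k$, the rate $R$ of $A$ and the number $\tau$ of lookups per multiplication obey
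\begin{align}
\frac1R+\frac1{k\tau}\leq\frac{1+o(1)}{P}.
\label{eq:lens}
\end{align}
Toom--Cook multiplication gives equality at $R/P\to1+1/t$, for every positive integer $t$, if $B$ may be stored at rate $tR$. This freedom is natural when $a\gg b$, as $A$ then dominates the memory traffic.

Both lower bounds come from one conflict. Stored bits that take part in few lookups can be erased at little cost in the accuracy with which $A$ is known. A nearly non-redundant description, on the other hand, must contain many bits that are costly to erase, as a binary expansion does.

The lower bounds hold at finite parameters, but they are sharp only in the limit, and their constants are too large to be informative at a few bits per entry. Decoders that compute their addresses, or multiply looked-up values by each other, lie outside the model.

\textbf{Related Work:} Decoding inner products by summing table entries is standard in product quantization~\cite{PQ} and additive quantization~\cite{AQ}, and was applied to Voronoi codes in~\cite{OP,KO}. Sums of tables are also used to evaluate functions in hardware~\cite{multipartite}. These works give constructions. The converse in~\cite{OP} allows any decoder and so says nothing about lookups; we reuse its argument in Lemma~\ref{lem:red}.

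Lower bounds on the number of products in polynomial multiplication are classical~\cite{Winograd,AS}, but they concern exact algebraic algorithms and have no rate constraint. Cut arguments bound the area and time of circuits that multiply numbers given in binary~\cite{BK}. Tradeoffs between redundancy and access are known for succinct data structures~\cite{GM}, and for inner products with a query that the decoder sees in full~\cite{LW,BBK}. With such a query, $R/k$ lookups in query-dependent tables suffice for the scheme of~\cite{KO}. The quadratic cost found here is due to the limited access to both operands. We know of no earlier superlinear bound on this cost for arbitrary encoders.

Our proofs use Han's dual total correlation~\cite{Han} and an auxiliary noisy observation in the style of Ozarow~\cite{Ozarow}. Tian, Mohajer and Diggavi~\cite{TMD} combined Han's and Ozarow's methods for multiple descriptions, and the integration over erasure rates in Section~\ref{sec:trade} follows the converses in~\cite{PET,TMD}. Here no distortion is prescribed under erasures, and the error covariances may be far from isotropic; Lemmas~\ref{lem:cut} and~\ref{lem:erase} deal with this. Our constructions combine known ingredients: the separation of granular and boundary gain~\cite{EF}, random periodic coverings~\cite{Rogers}, truncated multiplication~\cite{SS}, and Toom--Cook interpolation~\cite{Toom,Winograd}.

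\section{Sum-of-Tables Decoders}

Logarithms are to base $2$. The matrices $A$ and $B$ are independent with iid $\m{N}(0,1)$ entries. Fix integers $1\leq w\leq k$. A \emph{LUT scheme} with word length $w$ and address length $k$ consists of two encoders and a decoder. The first encoder maps $A$ to words $W_1,\ldots,W_m\in\{0,1\}^w$ and to discrete side information $U$ of finite entropy. The second maps $B$ to $\tilde W_1,\ldots,\tilde W_{\tilde m}$ and $\tilde U$ in the same way. Both are arbitrary measurable maps. A \emph{lookup} is a real, square-integrable random variable of the form
\begin{align}
\m{L}(W_T,\tilde W_{\tilde T};U,\tilde U),\qquad |T|,|\tilde T|\leq k/w,
\end{align}
where the function $\m{L}$ and the index sets $T,\tilde T$ are fixed in advance and may differ between lookups. The decoder outputs a matrix $\hat C$, each entry of which is a finite sum of lookups. The case $w=k$ describes aligned addresses, while $w=1$ allows arbitrary overlapping ones.

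Let $\tau$ be the total number of terms in these sums, divided by $nab$. The rate of $A$ and the distortion are
\begin{align}
R=\frac{mw+H(U)}{na},\qquad D=\frac{\EE\|A^\top B-\hat C\|_F^2}{nab},
\end{align}
and the rate $\tilde R$ of $B$ is defined likewise. We also put
\begin{align*}
P&=\tfrac12\log\tfrac1D,& \sigma&=\max\left\{\tfrac{H(U)}{na},\tfrac{H(\tilde U)}{nb}\right\},\\
\rho&=R-P,& r&=R-\tfrac{H(U,W_1,\ldots,W_m)}{na}.
\end{align*}
Thus $P$ is the precision in bits, $\rho$ is the excess rate, and $r$ is the redundancy of the stored words. The function $\Gamma$ of~\cite{OP} is the lower convex envelope of $R\mapsto2\cdot2^{-2R}-2^{-4R}$ on $[0,\infty)$. It is strictly decreasing, and agrees with this expression for $R\geq1$.

\textbf{Side information:} Every table sees $U$ and $\tilde U$ for free. This accommodates block scales, including the entropy-coded scales that prevent overload in~\cite{OP,KO}. The scheme of~\cite{KO}, with a nesting ratio $q$ that is a power of two, is a LUT scheme with $w=k=d\log q$ and $\tau=M^2/d$. Our constructions use no side information.

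\subsection{Reduction to a single inner product}

\begin{lemma}\label{lem:reduce}
For every LUT scheme there is one for the inner product of two vectors of dimension $N=nab$, with the same $k,w,R,\tilde R,\sigma,r,\tau$ and distortion at most $D$.
\end{lemma}

\begin{proof}
Replace each lookup $\m{L}$ by $\m{L}-\EE[\m{L}|A]-\EE[\m{L}|B]+\EE\m{L}$, which is a lookup with the same index sets. This operation is an orthogonal projection that fixes the entries of $A^\top B$, so the distortion does not increase. Now the error $e_{ij}(A,B)$ in entry $(i,j)$ has zero mean given $A$ and zero mean given $B$.

Take independent copies $A^{(1)},\ldots,A^{(b)}$ and $B^{(1)},\ldots,B^{(a)}$, and encode each separately. The sum $\sum_{i,j}((A^{(j)})^\top B^{(i)})_{ij}$ contains every entry of every copy exactly once, so it is an inner product of two independent $\m{N}(0,I_N)$ vectors. Estimate it by $\sum_{i,j}\hat C_{ij}(A^{(j)},B^{(i)})$. The errors $e_{ij}(A^{(j)},B^{(i)})$ are pairwise orthogonal, so the mean squared error is at most $ND$. The other parameters are unchanged.
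\end{proof}

In the lower bounds we therefore work with independent $X,Y\sim\m{N}(0,I_N)$ and a sum $\hat C$ of $N\tau$ lookups such that
\begin{align}
\EE(X^\top Y-\hat C)^2\leq N2^{-2P}.
\label{eq:mse}
\end{align}

\subsection{Information inequalities}

A \emph{description} of $X$ is a discrete function $V$ of $X$ with finite entropy. Let $\Sigma(V)$ be the covariance matrix of $X-\EE[X|V]$, and define
\begin{align}
J(V)=-\tfrac12\log\det\Sigma(V).
\end{align}
Refining $V$ cannot decrease $J(V)$. Since the Gaussian law maximizes differential entropy for a given covariance,
\begin{align}
0\leq J(V)\leq I(X;V)=H(V).
\label{eq:JH}
\end{align}
We use the same notation for descriptions of $Y$. The gap in~\eqref{eq:JH} can be large: erasing the leading bit of a binary expansion lowers $H$ by one, and lowers $J$ almost to zero.

\begin{lemma}\label{lem:cut}
Let $V$ and $\tilde V$ be descriptions of $X$ and $Y$. If $\hat C=\phi(V,Y)+\psi(X,\tilde V)$ with both terms square-integrable, then $J(V)+J(\tilde V)\geq NP$.
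\end{lemma}

\begin{proof}
Let $\zeta=(X-\EE[X|V])^\top(Y-\EE[Y|\tilde V])$. It has zero mean given $(V,Y)$, and also given $(X,\tilde V)$, so it is orthogonal to $\hat C$. By independence,
\begin{align*}
\EE[\zeta(X^\top Y-\hat C)]=\tr\big(\Sigma(V)\Sigma(\tilde V)\big)=\EE\zeta^2.
\end{align*}
By Cauchy--Schwarz and~\eqref{eq:mse}, the trace is at most $N2^{-2P}$. By the AM--GM inequality for the eigenvalues, it is at least $N2^{-2(J(V)+J(\tilde V))/N}$.
\end{proof}

\begin{lemma}\label{lem:red}
Every LUT scheme has $0\leq r\leq\rho$. If $\tilde R\leq R$, then also $D\geq\Gamma(R-r/2)$.
\end{lemma}

\begin{proof}
Let $V$ and $\tilde V$ be the full outputs of the encoders, so that $H(V)=N(R-r)\leq NR$. Lemma~\ref{lem:cut} with $\psi=0$ and a constant description of $Y$ gives $NP\leq J(V)\leq N(R-r)$, which is the first claim.

For the second we argue as in~\cite{OP}. Write $\Sigma=\Sigma(V)$ and $\tilde\Sigma=\Sigma(\tilde V)$. The best estimate of $X^\top Y$ from $(V,\tilde V)$ is $\EE[X|V]^\top\EE[Y|\tilde V]$, and hence
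\begin{align*}
ND&\geq\tr(\Sigma+\tilde\Sigma-\Sigma\tilde\Sigma)\\
&\geq\tfrac12\tr(2\Sigma-\Sigma^2)+\tfrac12\tr(2\tilde\Sigma-\tilde\Sigma^2).
\end{align*}
Each eigenvalue $x\in(0,1]$ satisfies $2x-x^2\geq\Gamma(\frac12\log\frac1x)$. By Jensen's inequality, $D\geq\Gamma\big(\frac{J(V)+J(\tilde V)}{2N}\big)\geq\Gamma(R-r/2)$.
\end{proof}

The next lemma is the main tool. Roughly, it says that if a word can be erased with little loss in $J$, then its conditional entropy can be deducted from the bound $J\leq H$.

\begin{lemma}\label{lem:erase}
Let $\m{O}=(V,(V_i)_{i\in F})$ be a description of $X$, with $F$ finite. Let $\m{O}^{-i}$ be $\m{O}$ with $V_i$ omitted, and let $\lambda_i=J(\m{O})-J(\m{O}^{-i})$. For every $s>0$,
\begin{align}
J(\m{O})\leq{}&H(\m{O})-\sum_{i\in F}H(V_i|\m{O}^{-i})+\frac N2\log(1+s)\nonumber\\
&+\sum_{i\in F}\min\left\{H(V_i),\frac{4^{\lambda_i}-1}{s}\right\}.
\label{eq:erase}
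\end{align}
\end{lemma}

\begin{proof}
Let $\Sigma=\Sigma(\m{O})$, which is invertible by~\eqref{eq:JH}. With an independent $Z\sim\m{N}(0,I_N)$, put
\begin{align*}
\Omega=\Sigma^{-1/2}\EE[X|\m{O}]+\sqrt s\,Z.
\end{align*}
The vector $X-\Sigma^{1/2}\Omega$ has covariance $(1+s)\Sigma$, so
\begin{align*}
I(\m{O};\Omega)\geq I(X;\Omega)\geq J(\m{O})-\tfrac N2\log(1+s).
\end{align*}
The chain rule gives $H(\m{O}|\Omega)\geq\sum_iH(V_i|\m{O}^{-i},\Omega)$, so
\begin{align*}
I(\m{O};\Omega)\leq H(\m{O})-\sum_i\Big[H(V_i|\m{O}^{-i})-I(V_i;\Omega|\m{O}^{-i})\Big].
\end{align*}
It remains to bound $I(V_i;\Omega|\m{O}^{-i})$, which is clearly at most $H(V_i)$. By orthogonality of martingale increments, the vector $\Sigma^{-1/2}(\EE[X|\m{O}]-\EE[X|\m{O}^{-i}])$ has covariance
\begin{align*}
K_i=\Sigma^{-1/2}\Sigma(\m{O}^{-i})\Sigma^{-1/2}-I_N\succeq0.
\end{align*}
Therefore
\begin{align*}
I(V_i;\Omega|\m{O}^{-i})\leq\tfrac12\log\det(I_N+K_i/s)\leq(\tr K_i)/s.
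\end{align*}
Finally, $\tr K_i\leq\det(I_N+K_i)-1=4^{\lambda_i}-1$.
\end{proof}

\section{Lookups at the Optimal Rate}

Call a sequence of LUT schemes \emph{rate-optimal} if
\begin{align*}
R=\tilde R\to\infty,\qquad\sigma=o(R),\qquad D/\Gamma(R)\to1.
\end{align*}
The parameters $n,a,b,k,w$ may vary freely along the sequence.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Every rate-optimal sequence satisfies
\begin{align*}
\tau\geq(1-o(1))\Lambda(R/k).
\end{align*}
\item Let $\mu=M-1+1/p$ for positive integers $M,p$. There is a rate-optimal sequence with $w=1$, $\sigma=0$, $R/k\to\mu$ and $\tau=\Lambda(\mu)$.
\item If $k=k(R)$ satisfies $k/\log^5R\to\infty$ and $k/R\to0$, there is a rate-optimal sequence with $w=1$, $\sigma=0$ and $\tau\sim\Lambda(R/k)\sim R^2/(2k^2)$.
\end{enumerate}
\end{theorem}

Part 2 covers all integers and their reciprocals. For other $\mu$, rounding the fractional part up to the nearest $1/p$ gives $\tau\leq2\Lambda(\mu)$, and we do not know the exact optimum. The two subsections below prove the theorem.

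\subsection{Lower bound}

The following bound holds at all parameters and puts no restriction on $\tilde R$.

\begin{theorem}\label{thm:lower}
For every LUT scheme and every $\gamma\in(0,1)$,
\begin{align}
\tau\geq\kappa\,\Lambda\left(\frac{R-\sigma-c}{\kappa k}\right),
\label{eq:lower}
\end{align}
where
\begin{align*}
\kappa=\frac{1+\gamma}{1-\gamma}\left(1+\frac r{\gamma^2w}\right),\quad c=\frac{1+\gamma}{1-\gamma}\cdot\frac{\rho+\sigma+1}{\gamma}.
\end{align*}
\end{theorem}

Taking $\gamma=1/2$, and using $r\leq\rho$ and $\Lambda(x)\geq(x^+)^2/2$, gives
\begin{align}
\tau\geq\frac{w}{w+4\rho}\cdot\frac{\big((R-6\rho-7\sigma-6)^+\big)^2}{6k^2}.
\label{eq:simple}
\end{align}
So with bounded $\sigma$, a constant-factor loss in distortion still requires order $R^2/k^2$ lookups.

\begin{proof}
Let $\deg(i)$ be the number of lookups that read $W_i$. For an integer $t\geq0$, let $G_t=\{i:\deg(i)\leq t\}$. We will show that
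\begin{align}
w|G_t|\leq N(\kappa tk+c).
\label{eq:profile}
\end{align}
This suffices. Indeed, $wm\geq N(R-\sigma)$ and each lookup reads at most $k/w$ words, so
\begin{align*}
kN\tau&\geq w\sum_i\deg(i)=\sum_{t\geq0}w(m-|G_t|)\\
&\geq N\sum_{t\geq0}(R-\sigma-c-\kappa tk)^+,
\end{align*}
which is~\eqref{eq:lower}.

Fix $t$ and write $G=G_t$. For $S\subseteq G$ let $\m{O}_S=(U,(W_i)_{i\notin S})$ and $J_S=J(\m{O}_S)$. Lookups that read no word of $S$ are functions of $(\m{O}_S,Y)$. There are at most $tk|S|$ bits in the $Y$-addresses of the other lookups. Let $\tilde V$ consist of these bits and $\tilde U$. Lemma~\ref{lem:cut} and~\eqref{eq:JH} give
\begin{align}
J_S+tk|S|\geq N(P-\sigma)\quad\text{for all }S\subseteq G.
\label{eq:cut}
\end{align}
For $t=0$, take $S=G$. As $J_G\leq NR-w|G|$, we get $w|G|\leq N(\rho+\sigma)$, which implies~\eqref{eq:profile}.

Now let $t\geq1$ and $\Delta=(1+\gamma)tk$. The redundancy left after erasing $S$ is
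\begin{align*}
E_S=NR-w|S|-H(\m{O}_S)\geq0,\qquad E_\emptyset=Nr.
\end{align*}
Choose $S\subseteq G$ to minimize
\begin{align*}
\Psi(S)=J_S+\Delta|S|+\frac{\Delta}{\gamma w}E_S.
\end{align*}
First, $S$ is small. We have $\Psi(S)\leq\Psi(\emptyset)\leq NR+N\Delta r/(\gamma w)$, while~\eqref{eq:cut} gives $\Psi(S)\geq N(P-\sigma)+\gamma tk|S|$. Hence
\begin{align}
tk|S|\leq\frac N\gamma\left(\rho+\sigma+\frac{\Delta r}{\gamma w}\right).
\label{eq:small}
\end{align}

Second, each remaining word of $G$ is cheap to erase and hard to predict. For $i\in F=G\setminus S$, put
\begin{align*}
\lambda_i&=J_S-J_{S\cup\{i\}}\geq0,\\
e_i&=E_S-E_{S\cup\{i\}}=w-H(W_i|\m{O}_{S\cup\{i\}})\geq0.
\end{align*}
The inequality $\Psi(S\cup\{i\})\geq\Psi(S)$ reads
\begin{align*}
\frac{\lambda_i}{\Delta}+\frac{e_i}{\gamma w}\leq1.
\end{align*}
Apply Lemma~\ref{lem:erase} to $\m{O}_S$, with $V_i=W_i$ for $i\in F$ and $s=(4^\Delta-1)/\gamma$. Since $\lambda_i\leq\Delta$, convexity gives
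\begin{align*}
\frac{4^{\lambda_i}-1}{s}\leq\frac{\gamma\lambda_i}{\Delta}\leq\gamma w-e_i.
\end{align*}
Each $i\in F$ thus contributes at most $-(w-e_i)+(\gamma w-e_i)=-(1-\gamma)w$ to the two sums in~\eqref{eq:erase}. Also $H(\m{O}_S)\leq NR-w|S|$ and $1+s\leq4^\Delta/\gamma$. We obtain
\begin{align}
J_S\leq NR-(1-\gamma)w|G|+N\Delta+\frac N2\log\frac1\gamma.
\label{eq:upper}
\end{align}
Combining~\eqref{eq:cut},~\eqref{eq:small} and~\eqref{eq:upper} with $\frac12\log\frac1\gamma\leq\frac1\gamma$,
\begin{align*}
(1-\gamma)\frac{w|G|}{N}\leq\Delta\left(1+\frac r{\gamma^2w}\right)+\frac{1+\gamma}{\gamma}(\rho+\sigma+1).
\end{align*}
This is~\eqref{eq:profile}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Along a rate-optimal sequence $D\sim2\cdot2^{-2R}$, so $\rho\to1/2$, and Lemma~\ref{lem:red} gives $r\to0$. Let $\gamma\to0$ so slowly that $\kappa\to1$ and $c=o(R)$. For $x>0$, the convex function $\Lambda$ has left slope $\lceil x\rceil$, and $\Lambda(x)\geq x\lceil x\rceil/2$. Hence $\Lambda((1-\eps)x)\geq(1-2\eps)\Lambda(x)$ for all $x,\eps>0$, and the claim follows from~\eqref{eq:lower}.
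\end{proof}

\textbf{Aligned addresses:} The last proof needs only $R\to\infty$, $r=o(w)$ and $\rho+\sigma=o(R)$. For $w=k$, $\sigma=o(R)$ and $R/k\to\mu\in(0,\infty)$, the bound $\tau\geq\Lambda(\mu)-o(1)$ therefore holds as soon as $D=2^{-2R(1-o(1))}$, at any rate $\tilde R$.

\subsection{A matching scheme}

The gain of vector quantization lies in the few highest and the few lowest bits of each coordinate. We gather these bits, for a whole block, in a short header that is part of every address. The remaining bits are ordinary scalar digits.

\begin{lemma}\label{lem:scheme}
Fix a positive integer $p$. For every sufficiently large integer $R$, and all positive integers $M,k$ such that $\mu=M-1+1/p$ satisfies
\begin{align}
\mu(k-\log^5R)\geq R+6\log R,
\label{eq:room}
\end{align}
there is a LUT scheme with both rates $R$, $w=1$, $\sigma=0$, $\tau=\Lambda(\mu)$ and $D\leq(2+o(1))2^{-2R}$. The $o(1)$ term vanishes as $R\to\infty$, uniformly in $M$ and $k$.
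\end{lemma}

\begin{proof}
Let $\eps=1/\log R$, and let $d$ be the least multiple of $p$ with $d\geq\log^4R$. We take $n$ to be a multiple of $d$ and encode every column in blocks of length $d$. Choose an integer $\ell$ and $\eta\in(\eps/2,\eps]$ such that
\begin{align*}
\ell+\log(2\sqrt d/\eta)=R-5\eps.
\end{align*}
Put $\beta=\eta2^{-\ell}$, so that $\beta^2/4=d\,2^{-2R+10\eps}$.

\emph{Covering.} Let $\omega_d$ be the volume of the unit ball. Draw $\lfloor9\cdot2^dd\ln d/\omega_d\rfloor$ independent uniform points of the torus $\RR^d/\ZZ^d$. A ball of radius $(1-1/d)/2$ in the torus has volume at least $\omega_d2^{-d}/4$, so it is missed with probability less than $d^{-2d}$. By the union bound, some outcome $\m{K}\subset[0,1)^d$ meets all $d^{2d}$ such balls centered on the grid $d^{-2}\ZZ^d$. Every point is within $1/(2d)$ of this grid, and hence within $1/2$ of $\m{K}+\ZZ^d$.

\emph{Encoder.} For a block $x\in\RR^d$, let $\m{Q}(x)$ be the nearest point of $\beta(\m{K}+\ZZ^d)$. Then $\|x-\m{Q}(x)\|\leq\beta/2$, and
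\begin{align*}
\m{Q}(x)=\eta z+\beta u+\beta\chi,
\end{align*}
with $z\in\ZZ^d$, $u\in\{0,\ldots,2^\ell-1\}^d$ and $\chi\in\m{K}$. If $\|x\|\leq(1+\eps)\sqrt d$, we store $u$ and the header $(z,\chi)$, and set $\hat x=\m{Q}(x)$. Otherwise we declare overload. We then store a reserved header, and the $u$ for which $\hat x=-R\mathbf{1}+2R2^{-\ell}u$ is nearest to $x$.

Without overload, the cube $\eta(z+[0,1)^d)$ contains $\m{Q}(x)$, so it lies in the ball of radius $(1+3\eps)\sqrt d$. Thus $z$ takes at most $\omega_d((1+3\eps)\sqrt d/\eta)^d$ values. The header needs at most
\begin{align*}
d\log(2\sqrt d/\eta)+d\log(1+3\eps)+O(\log d)\leq d(R-\ell)
\end{align*}
bits for large $R$. We give it $k_1=d(R-\ell)$ bits, which makes the rate exactly $R$. Note that $k_1=O(d\log d)\leq\log^5R$.

\emph{Decoder.} Let $k_0=k-k_1$. By~\eqref{eq:room}, $\mu k_0\geq R+6\log R$, and in particular $Mk_0\geq\ell$. Cut the $\ell$ bits of a coordinate of $u$ into $M$ groups of $k_0$ bits, most significant first, padding with zeros. The corresponding coordinate of $\hat x$ is then $\xi_0+\cdots+\xi_{M-1}$, where $\xi_i$ is the contribution of group $i$, and $\xi_0$ also includes the offset given by the header. With or without overload, $\xi_i$ is a function of the header and group $i$, and $|\xi_i|\leq3R2^{-ik_0}$. Let $\xi_i^*$ be the value obtained by keeping only the leading $\lfloor k_0/p\rfloor$ bits of group $i$. It obeys the same bound, and $|\xi_i-\xi_i^*|\leq4R2^{-(i+1/p)k_0}$.

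Define $\tilde\xi_j,\tilde\xi_j^*$ likewise from the matching block $y$ of $B$. For each coordinate, the decoder adds
\begin{align}
\sum_{i+j\leq M-2}\xi_i\tilde\xi_j+\sum_{i+j=M-1}\xi_i^*\tilde\xi_j^*.
\label{eq:decoder}
\end{align}
Each term of the first sum is one lookup. In the second sum, $p$ coordinates of the block share one lookup. So $\tau=\binom M2+M/p=\Lambda(\mu)$.

Every product $\xi_i\tilde\xi_j$ that~\eqref{eq:decoder} omits or alters causes an error $O(R^22^{-\mu k_0})$, and only pairs with $i,j\leq R$ are nonzero. The output for the block therefore differs from $\hat x^\top\hat y$ by $O(dR^42^{-\mu k_0})=o(2^{-R})$.

\emph{Distortion.} By Gaussian concentration, overload has probability at most $e^{-\eps^2d/2}\leq e^{-(\log R)^2/2}$. On overload, the error in coordinate $v$ is at most $2R2^{-\ell}+(|x_v|-R)^+$, and $2^{-\ell}\leq R2^{-R}$ for large $R$. Hence $2^{2R}\EE\|\hat x-\m{Q}(x)\|^2$ decays faster than any power of $R$. It follows that $\hat x^\top\hat y-\m{Q}(x)^\top\m{Q}(y)$ has $L^2$ norm $o(2^{-R})$.

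With $e=x-\m{Q}(x)$ and $\tilde e=y-\m{Q}(y)$,
\begin{align*}
x^\top y-\m{Q}(x)^\top\m{Q}(y)=e^\top y+x^\top\tilde e-e^\top\tilde e.
\end{align*}
Here $|e^\top\tilde e|\leq\beta^2/4=o(2^{-R})$. Writing $K=\EE[ex^\top]$,
\begin{align*}
\EE(e^\top y+x^\top\tilde e)^2=2\EE\|e\|^2+2\tr K^2\leq\tfrac{\beta^2}{2}+2\tr K^2.
\end{align*}
Almost surely, $e$ is a function of $x$ modulo $\beta\ZZ^d$. The conditional mean of $x_v$ given this residue is a ratio of Riemann sums of mesh $\beta$ for $\int t\varphi(t)dt=0$ and $\int\varphi(t)dt=1$, where $\varphi$ is the Gaussian density. Both integrands have bounded variation, so the ratio is $O(\beta)$. The entries of $K$ are thus $O(\beta^2)$, and $|\tr K^2|=O(d^2\beta^4)=o(2^{-2R})$.

Altogether, the mean squared error of a block is at most $(2+o(1))d\,2^{-2R}$. Adding a constant to one table makes this error zero-mean. The blocks are independent, so their variances add, and $D\leq(2+o(1))2^{-2R}$.
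\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
For part 2, take the least $k$ that satisfies~\eqref{eq:room}; then $R/k\to\mu$. For part 3, take $p=1$ and the least $M$ that satisfies~\eqref{eq:room}; then $M\sim R/k$. In both cases Lemmas~\ref{lem:red} and~\ref{lem:scheme} give $D/\Gamma(R)\to1$.
\end{proof}

\textbf{Table memory and encoding:} All blocks and all entries of the product share the same $d\Lambda(\mu)$ tables. For fixed $\mu$, these form a single table of at most $2^{2k+O(\log\log k)}$ real entries. The encoder performs one coordinatewise rounding for each element of $\m{K}$, and $|\m{K}|\leq2^{k_1}=2^{o(k)}$.

\section{Trading Rate for Lookups}\label{sec:trade}

In this section the addresses are aligned, that is, $w=k$. By~\eqref{eq:simple}, an excess rate $\rho$ leaves at least order $R^2/(k(k+\rho))$ lookups, as long as $\rho+\sigma+1$ is a small fraction of $R$. We now prove a bound that is sharp when $\rho$ is comparable to $R$.

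\begin{theorem}\label{thm:tradeoff}
Consider a LUT scheme with $w=k$, with $R,\tau>0$, and with any rate $\tilde R$. Let $Q=k\tau$ and $R_0=\min\{R,Q\}$. Then
\begin{align}
P\leq\frac{R_0Q}{R_0+Q}+4k^{1/3}(Q+\sigma)^{2/3}+2\sigma.
\label{eq:trade}
\end{align}
\end{theorem}

Suppose that $P/k\to\infty$ and $\sigma=o(P)$. If $Q=O(P)$, the last two terms are $o(P)$ and~\eqref{eq:lens} follows. If $Q/P\to\infty$, it follows from $R\geq P$. When moreover $R/P\to\nu>1$, we get
\begin{align}
\liminf\frac{k\tau}{P}\geq\max\left\{2,\frac{\nu}{\nu-1}\right\}.
\label{eq:curve}
\end{align}

\begin{proof}
Put $t=((Q+\sigma)/k)^{1/3}$ and $\Delta=kt^2$, so that $Q+\sigma=t\Delta$. Let $G=\{i:1\leq\deg(i)\leq t\}$. Let $V$ consist of $U$ and the words of degree above $t$, of which there are at most $N\tau/t$. Then
\begin{align*}
u:=H(V)/N\leq\sigma+\Delta,\qquad\tilde u:=H(\tilde U)/N\leq\sigma.
\end{align*}
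For $i\in G$, let $\tilde V_i$ list the $Y$-addresses of the lookups that read $W_i$. It has at most $k\deg(i)$ bits. For every $F\subseteq G$, each lookup is a function of $(V,W_F,Y)$ or of $(X,\tilde U,\tilde V_{G\setminus F})$. By Lemma~\ref{lem:cut},
\begin{align}
J(V,W_F)+J(\tilde U,\tilde V_{G\setminus F})\geq NP.
\label{eq:cutF}
\end{align}

Let $F$ contain each element of $G$ independently with probability $\theta$, and define the polynomials
\begin{align*}
j(\theta)&=\tfrac1N\EE_FJ(V,W_F),& h(\theta)&=\tfrac1N\EE_FH(W_F|V),\\
\tilde\jmath(\theta)&=\tfrac1N\EE_FJ(\tilde U,\tilde V_F),& \tilde h(\theta)&=\tfrac1N\EE_FH(\tilde V_F|\tilde U).
\end{align*}
They are nonnegative and nondecreasing on $[0,1]$, and $j(1),\tilde\jmath(1)\leq Q+\sigma$ by~\eqref{eq:JH}. Averaging~\eqref{eq:cutF} gives
\begin{align}
j(\theta)+\tilde\jmath(1-\theta)\geq P.
\label{eq:cuttheta}
\end{align}
At $\theta=1$ and $\theta=0$, together with~\eqref{eq:JH}, this yields
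\begin{align}
h(1),\ \tilde h(1)\geq P_1:=P-u-\tilde u.
\label{eq:ends}
\end{align}

Any set function $f$ satisfies
\begin{align*}
\theta\frac{d}{d\theta}\EE_Ff(F)=\EE_F\sum_{i\in F}\big(f(F)-f(F\setminus\{i\})\big).
\end{align*}
Hence $g(\theta)=h(\theta)-\theta h'(\theta)$ equals
\begin{align*}
\frac1N\EE_F\Big[H(W_F|V)-\sum_{i\in F}H(W_i|V,W_{F\setminus\{i\}})\Big]\geq0.
\end{align*}
Define $\tilde g\geq0$ from $\tilde h$ in the same way.

Apply Lemma~\ref{lem:erase} to $(V,W_F)$ and to $(\tilde U,\tilde V_F)$, with $s=4^\Delta-1$. Each minimum in~\eqref{eq:erase} is at most $tk\lambda_i/\Delta$. For $\lambda_i>\Delta$ this holds because $W_i$ and $\tilde V_i$ have at most $tk$ bits. For $\lambda_i\leq\Delta$ it holds by convexity, as $tk\geq1$ when $G$ is nonempty. Averaging over $F$,
\begin{align*}
j(\theta)\leq u+g(\theta)+\Delta+\frac{tk}{\Delta}\,\theta j'(\theta),
\end{align*}
and likewise for $\tilde\jmath$. By~\eqref{eq:cuttheta},
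\begin{align}
g(\theta)+\tilde g(1-\theta)\geq{}&P_1-2\Delta\nonumber\\
&-\frac{tk}{\Delta}\big(j'(\theta)+\tilde\jmath\,'(1-\theta)\big).
\label{eq:pointwise}
\end{align}

Since $h(0)=0$ and $(h(\theta)/\theta)'=-g(\theta)/\theta^2$,
\begin{align}
h(1)+\int_0^1\frac{g(\theta)}{\theta^2}\,d\theta&=h'(0)\leq\frac{k|G|}{N}\leq R_0,\label{eq:int1}\\
\tilde h(1)+\int_0^1\frac{\tilde g(1-\theta)}{(1-\theta)^2}\,d\theta&=\tilde h'(0)\leq Q.\label{eq:int2}
\end{align}
Let $\alpha=Q/(R_0+Q)$ and
\begin{align*}
\pi(\theta)=\min\left\{\frac{\alpha^2}{\theta^2},\frac{(1-\alpha)^2}{(1-\theta)^2}\right\}.
\end{align*}
Then $\pi\leq1$ and $\int_0^1\pi=2\alpha(1-\alpha)\leq1/2$. Multiply~\eqref{eq:int1} by $\alpha^2$ and~\eqref{eq:int2} by $(1-\alpha)^2$, and add. Using $g,\tilde g\geq0$, and then~\eqref{eq:ends} and~\eqref{eq:pointwise},
\begin{align*}
\frac{R_0Q}{R_0+Q}&=\alpha^2R_0+(1-\alpha)^2Q\\
&\geq\big(\alpha^2+(1-\alpha)^2\big)P_1\\
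&\quad+\int_0^1\pi(\theta)\big(g(\theta)+\tilde g(1-\theta)\big)d\theta\\
&\geq P_1-\Delta-\frac{2tk(Q+\sigma)}{\Delta}=P_1-3\Delta.
\end{align*}
As $P_1\geq P-2\sigma-\Delta$, this proves~\eqref{eq:trade}.
\end{proof}

The matching scheme is unbalanced Toom--Cook multiplication~\cite{Toom,Winograd}, with the evaluations moved to the encoders.

\begin{lemma}\label{lem:toom}
Fix positive integers $t,L$. For all large $k$ there is a LUT scheme with $w=k$, $\sigma=0$ and
\begin{align*}
R&=((t+1)L-1)k,&\tilde R&=tR,\\
P&=tLk-O(\log k),&\tau&=tR/k.
\end{align*}
\end{lemma}

\begin{proof}
Let $k_0=k-c_0$, where the constant $c_0$ is chosen below, and let $\beta=k2^{-tLk_0}$. Round each entry $x$ of $A$ to the nearest number
\begin{align*}
\hat x=\beta\sum_{i=0}^{tL-1}x_i2^{ik_0},\quad x_i\in\{\pm1,\pm3,\ldots,\pm(2^{k_0}-1)\},
\end{align*}
and do the same for each entry $y$ of $B$. This is a symmetric uniform quantizer on $[-k,k]$ with step $2\beta$. Put
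\begin{align*}
f(z)=\sum_{i=0}^{tL-1}x_iz^i,\qquad g_v(z)=\sum_{i=0}^{L-1}y_{vL+i}z^i,\quad 0\leq v<t.
\end{align*}
The encoders store the values of $f$, and of each $g_v$, at $z=0,\ldots,(t+1)L-2$. These are integers of size $O(2^{k_0})$, so each fits in one word for a suitable $c_0=c_0(t,L)$. We have
\begin{align*}
\hat x\hat y=\beta^2\sum_{v=0}^{t-1}2^{vLk_0}f(2^{k_0})g_v(2^{k_0}),
\end{align*}
and $fg_v$ has degree at most $(t+1)L-2$. By Lagrange interpolation, $\hat x\hat y$ is a fixed linear combination of the $tR/k$ products $f(z)g_v(z)$, each of which is a lookup.

The errors $xy-\hat x\hat y$ within an inner product are independent, with zero mean and variance $O(\beta^2)$. So $P\geq tLk-O(\log k)$. The stored words carry at most $tLk$ bits of entropy per entry of $A$, so $P\leq tLk$ by Lemma~\ref{lem:red}.
\end{proof}

\textbf{Tightness:} Letting $k\to\infty$ and then $L\to\infty$ gives $R/P\to1+1/t$ and $k\tau/P\to t+1$. Thus~\eqref{eq:curve} is attained at every $\nu=1+1/t$, and by padding at every $\nu\geq2$. Between these points, one can apply the schemes for $t$ and $t+1$, at equal precision, to different rows. This gives $k\tau/P\to(t+1)(t+2-t\nu)$, which exceeds~\eqref{eq:curve} by a factor of at most
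\begin{align*}
\frac{2(t+1)}{t+1+\sqrt{t(t+2)}}<1.072.
\end{align*}

\textbf{Equal rates:} The schemes of Theorem~\ref{thm:main}, and those of Lemma~\ref{lem:toom} with $t=1$, store both matrices at the same rate. For $1<\nu<2$ under the constraint $\tilde R=R$, the bound~\eqref{eq:curve} still holds, but we do not know whether it can be attained.

\end{document}
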